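\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\title{\LARGE \bf Uniform Consistency of Partial Observability,\\ with a Sharp Rate for Uniformly Convex Hamilton--Jacobi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each fixed level $\rho$, the unobservability index $\rho/\epsilon$ of a PDE is known to be the limit of its discrete approximations. In this paper, the error in $\epsilon/\rho$ is bounded for all levels $0<\rho\le\rho_0$ at once. Apart from the error of the discrete norm, the bounds are as follows. For a well-posed scheme with finitely many readings that are uniformly semiconcave in the initial value, the rate is the square root of the output error at almost every nominal state. For periodic Hamilton--Jacobi equations with a uniformly convex Hamiltonian, in any dimension, the rate is $h\log(1/h)$ both before and after shocks form. This is proved for $C^{1,1}$ data, averaging sensors with weights of bounded variation, and two classes of semi-discrete monotone schemes. Examples show that both rates are sharp. The second bound carries over to the inviscid Burgers equation, and both give error bounds for the empirical Gramian method.
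\end{abstract}

\section{Introduction}
In data assimilation one needs to know how strongly a few important modes of a large system are observable from given sensors. The unobservability index \cite{kangxu,krener} answers this question by a number. If every perturbation of size $\rho$ in these modes changes the output by at least $\epsilon$, and $\epsilon$ is the best such bound, then the index at the level $\rho$ is $\rho/\epsilon$. For a PDE, what can be computed is the corresponding quantity $\epsilon^N$ of a discretization. Extending \cite{kang}, Kang, Xu and Giraldo \cite[Theorem 1]{kxg} proved that $\epsilon^N\to\epsilon$ for well-posed schemes and continuous outputs.

That theorem gives no rate, and it keeps $\rho$ fixed. In computations, the index is obtained from an empirical Gramian, for which $\rho$ must be small. An error bound for the solution is of little help here, because it enters the error of $\epsilon/\rho$ divided by $\rho$. We therefore look for an inequality
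\begin{equation}\label{goal}
|\epsilon^N(\rho)-\epsilon(\rho)|\le C\,r_N\,\rho\quad\mbox{for all }0<\rho\le\rho_0,\qquad r_N\to0 .
\end{equation}
It does not follow from the assumptions of \cite{kxg}. We prove it in two settings. In both, $r_N$ includes the error of the discrete norm, which we leave out of this summary.

Theorem \ref{thm1} is set in the general framework of \cite{kxg}. It adds an error bound to the consistency theorem. For finitely many readings with a uniform one-sided bound on their second derivatives, it gives (\ref{goal}) at almost every nominal state, with $r_N$ the square root of the output error. Theorem \ref{thm2} is the main result. It concerns periodic Hamilton--Jacobi equations and one-dimensional scalar conservation laws with a uniformly convex nonlinearity, two classes of monotone schemes, and linear averaging sensors. For sufficiently regular data and weights it gives (\ref{goal}) with $r_N=h\log(1/h)$, where $h$ is the mesh size. This holds along every nominal trajectory, with no assumption on the number, formation or interaction of its shocks. The rate is attained by a Hamilton--Jacobi example.

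Theorem \ref{thm2} rests on an error bound for the derivative of a scheme with respect to its initial value. For the error of the solution itself, see \cite{cl,nt,basti}. The rate $\varepsilon\log(1/\varepsilon)$ for vanishing viscosity is due to \cite{cd,cg}. The derivative of the exact solution is identified in \cite{bj,ez}. The closest results on discrete derivatives that we know are one-dimensional. Giles and Ulbrich \cite{gu} prove convergence of linearized outputs when the shock is spread over a growing number of cells, and \cite{ssum} proves convergence of adjoints of monotone schemes. These papers allow nonlinear outputs, which we do not. In return, we obtain a sharp rate for unmodified schemes in any dimension. We represent the linearized scheme by a Markov chain. This is a form of the adjoint method of Evans \cite{evans}, applied to schemes in \cite{cgt}, and it is close to the random walks of Soga \cite{soga}.

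Section \ref{sec2} shows what can go wrong at small levels. Definitions are given in Section \ref{sec3}, and the two theorems are proved in Sections \ref{sec4} and \ref{sec5}. The empirical Gramian is treated in Section \ref{sec6}. Section \ref{sec7} contains Burgers' equation and the lower bound.

\section{Some issues on consistency}\label{sec2}
Take the equation $u_t=0$ on $[0,1]$ with the nominal state $0$ and the output $y=u(0,1)$, read at $x=0$ and $t=1$. We estimate the constant mode in the maximum norm, so $\epsilon(\rho)=\rho$. On a grid with $N$ cells use the scheme
\begin{equation}\label{toy}
du_j/dt=\delta\sin(u_j/\lambda),\qquad \delta=1/N .
\end{equation}
Its error at the nodes is at most $\delta$ for $t\le1$, whatever the value of $\lambda>0$. Linearizing at $0$ gives
$$\lim_{\rho\to0}\epsilon^N(\rho)/\rho=e^{\delta/\lambda}.$$
If $\lambda=\delta$, this limit is $e$ on every grid, while the true value is $1$. Thus a convergent scheme can give a wrong index at small levels no matter how fine the grid is. If $\lambda=\sqrt\delta$, the first two derivatives of the right side of (\ref{toy}) are bounded uniformly in $N$, and so are those of the discrete output. The error of $\epsilon/\rho$ as $\rho\to0$ is still at least $\sqrt\delta$.

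Shocks raise a second issue. A perturbation moves a shock, so the derivative of the solution of a conservation law is a measure, and the usual error analysis for smooth solutions does not apply. For nonlinear outputs the discrete derivative can be wrong in the limit \cite{giles}. For this reason Section \ref{sec5} deals with linear sensors.

\section{Partial observability at all levels}\label{sec3}
Consider an initial value problem in a Banach space $X$ and a sequence of ODE approximations,
$$u_t=F(t,u,u_x,\cdots),\quad u(0)=v;\qquad\quad du^N/dt=F^N(t,u^N),\quad u^N(0)=P^Nv,$$
for $0\le t\le T$. The linear map $P^N$ takes values in a finite dimensional space with norm $\|\cdot\|_N$, and a linear map $\Phi^N$ takes this space back into $X$. The outputs of $u$ and of $\Phi^Nu^N$ lie in a normed space $Y$. We denote them by $y(v)$ and $y^N(v)$.

Let $u_0$ be the nominal initial value, $W$ a finite dimensional space for estimation, and $\Sigma$ the unit sphere of $W$. We do not need $u_0\in W$. Fix $\rho_0>0$ and put
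$$B=\{u_0+v:\ v\in W,\ \|v\|_X\le3\rho_0\}.$$
The following are the assumptions of \cite{kxg}, imposed on $B$ and with no rate required in the second one.
\begin{itemize}
\item[(A1)] For $v\in B$ the PDE has a unique solution, which depends continuously on $v$ in $C([0,T],X)$.
\item[(A2)] $\|\Phi^Nu^N(t)-u(t)\|_X\to0$ uniformly for $v\in B$ and $t\in[0,T]$.
\item[(A3)] If a sequence of trajectories $\Phi^Nu^N$ converges to a solution uniformly on $[0,T]$, then its outputs converge in $Y$ to the output of that solution.
\item[(A4)] $a_N=\sup_{w\in\Sigma}|\gamma_N(w)-1|\to0$, where $\gamma_N(w)=1/\|P^Nw\|_N$.
\end{itemize}
Throughout, $N$ is so large that $a_N\le1$.

\begin{definition}
For $0<\rho\le\rho_0$ let
\begin{align*}
\epsilon(\rho)&=\inf_{w\in\Sigma}\|y(u_0+\rho w)-y(u_0)\|_Y,\\
\epsilon^N(\rho)&=\inf_{w\in\Sigma}\|y^N(u_0+\rho\gamma_N(w)w)-y^N(u_0)\|_Y .
\end{align*}
The unobservability indices are $\rho/\epsilon$ and $\rho/\epsilon^N$. The observability is called uniformly consistent at the rate $r_N$ if (\ref{goal}) holds for large $N$, with $C$ independent of $\rho$ and $N$.
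\end{definition}

\noindent{\bf Remark}. The two indices are those of \cite[Definitions 1 and 2]{kxg}. If the index of the PDE is bounded on $(0,\rho_0]$, then (\ref{goal}) implies $|\rho/\epsilon^N-\rho/\epsilon|\le C'r_N$ on the whole interval for large $N$.

\section{The uniform consistency of observability}\label{sec4}
Put $E^N=y^N-y$ and $\delta_N=\sup_B\|E^N\|_Y$. Let $\omega$ be the modulus of continuity of $y$ on the part of $B$ within distance $2\rho_0$ of $u_0$.

\begin{theorem}\label{thm1}
Assume (A1)--(A4).

(i) The map $y$ is continuous on $B$, $\delta_N\to0$, and
$$|\epsilon^N(\rho)-\epsilon(\rho)|\le2\delta_N+\omega(a_N\rho),\qquad 0<\rho\le\rho_0 .$$

(ii) Suppose also that $Y=\R^m$ and that the functions $v\mapsto y_i^N(u_0+v)-K|v|^2$ are concave for $u_0+v\in B$. Here $|\cdot|$ is a Euclidean norm on $W$ and $K$ is independent of $N$. If $y|_B$ is differentiable at $u_0$, with derivative $y'$, then the observability is uniformly consistent. If moreover
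\begin{equation}\label{quad}
\|y(u_0+v)-y(u_0)-y'v\|_Y\le C\|v\|_X^2,\qquad u_0+v\in B,
\end{equation}
then the rate is $r_N=\sqrt{\delta_N}+a_N$. An inequality of the form (\ref{quad}) holds at almost every point of $B$ in place of $u_0$.
\end{theorem}

The proof uses the following lemma, which is also needed in Section \ref{sec5}.

\begin{lemma}\label{lem1}
For $0<\rho\le\rho_0$,
$$|\epsilon^N(\rho)-\epsilon(\rho)|\le\omega(a_N\rho)+\sup_{w\in\Sigma,\ 0\le\theta\le2\rho}\|E^N(u_0+\theta w)-E^N(u_0)\|_Y .$$
In particular, (\ref{goal}) holds if $\omega(r)\le Cr$, $a_N\le r_N$, and
\begin{equation}\label{lip}
\|E^N(u_0+\theta w)-E^N(u_0)\|_Y\le Cr_N\theta,\qquad w\in\Sigma,\ 0\le\theta\le2\rho_0 .
\end{equation}
\end{lemma}

{\it Proof}. Let $\theta=\rho\gamma_N(w)$, so that $|\theta-\rho|\le a_N\rho$. The vectors $y^N(u_0+\theta w)-y^N(u_0)$ and $y(u_0+\rho w)-y(u_0)$ differ by
$$[E^N(u_0+\theta w)-E^N(u_0)]+[y(u_0+\theta w)-y(u_0+\rho w)].$$
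Take norms and then the infimum over $w$. $\square$\\

{\it Proof of Theorem \ref{thm1}}. (i) By (A1)--(A3), $y^{N_j}(v_j)\to y(v)$ whenever $v_j\to v$ in $B$ and $N_j\to\infty$. Given $v_j\to v$, choose $N_j\ge j$ with $\|E^{N_j}(v_j)\|_Y\le1/j$. It follows that $y(v_j)\to y(v)$, so $y$ is continuous. Consequently $E^{N_j}(v_j)\to0$ for every convergent sequence $v_j$ and all $N_j\to\infty$. Since $B$ is compact, $\delta_N\to0$. The inequality follows from Lemma \ref{lem1}.

(ii) We quantify the classical proof that convergence of concave functions implies convergence of their derivatives \cite{rock}. The limit $y_i$ is semiconcave. Hence it is Lipschitz on compact subsets of the interior of $B$, and $\omega(r)\le Cr$. By Alexandrov's theorem \cite{eg} it has a second order expansion almost everywhere. As $y$ is bounded, this proves the last assertion.

Fix $i$ and $w\in\Sigma$, and put
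$$Q^N(\theta)=\frac{y_i^N(u_0+\theta w)-y_i^N(u_0)}{\theta}-K|w|^2\theta .$$
Define $Q$ in the same way from $y_i$. Both functions are nonincreasing, and $|Q^N(\theta)-Q(\theta)|\le C\delta_N/|\theta|$. For $0<\theta\le r$, each of them lies between its values at $r$ and $-r$. Therefore
$$|Q^N(\theta)-Q(\theta)|\le Q(-r)-Q(r)+C\delta_N/r .$$
This is clearly true for $\theta\ge r$ as well. As $r\to0$, the difference $Q(-r)-Q(r)$ tends to zero uniformly in $w$ if $y$ is differentiable at $u_0$, and it is $O(r)$ under (\ref{quad}). The case $\delta_N=0$ being trivial, the choice $r=\sqrt{\delta_N}$ gives (\ref{lip}). $\square$\\

\noindent{\bf Remark}. For one level $\rho$, the proof of (i) uses only $u_0$ and a thin shell around the sphere of radius $\rho$. It therefore recovers \cite[Theorem 1]{kxg}. The square root in (ii) cannot be improved, by (\ref{toy}) with $\lambda=\sqrt\delta$.

\section{Uniform consistency through shocks}\label{sec5}
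Consider the viscosity solution $U=U[g]$ of
\begin{equation}\label{hj}
U_t+H(\nabla U)=0\ \mbox{ in }\R^d\times(0,T],\qquad U(\cdot,0)=g,
\end{equation}
where $H\in C^3(\R^d)$ and $c_0I\le D^2H\le C_0I$ with $c_0>0$. The nominal initial value, now called $g_0$, and the elements of $W$ are Lipschitz functions with $\Z^d$-periodic gradients. Let $M$ bound $|\nabla g|$ for $g\in B$. There are finitely many sensors
\begin{equation}\label{sensor}
y_i(t)=\int_{\R^d}\phi_i(x)U(x,t)\,dx,
\end{equation}
with bounded, compactly supported weights. We assume $\|y\|_Y\le C\sup_{0\le t\le T}|y(t)|$. This allows $L^p$ norms in time, as well as readings at finitely many instants.

Let $h=1/N$ with $N\ge3$. The indices $e$ and $k$ run over the $2d$ coordinate vectors $\pm e_1,\dots,\pm e_d$. The scheme on $h\Z^d$ is
\begin{equation}\label{scheme}
\partial_tU^h=-\Gamma(q),\qquad q_e(x,t)=\frac{U^h(x+he,t)-U^h(x,t)}{h},\qquad U^h(x,0)=g(x).
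\end{equation}
By periodicity this is a finite system of ODEs. The map $P^N$ is restriction to the grid and $\Phi^N$ is multilinear interpolation. For $p\in\R^d$ write $\bar p=(p\cdot e)_e$. We assume that $\Gamma(\bar p)=H(p)$, and that $\Gamma$ is nonincreasing in each variable on $\mathcal Q=[-M-1,M+1]^{2d}$. Let $-\alpha(q)$ be the gradient of $\Gamma$, or its subgradient of least norm if $\Gamma$ is convex, and put $\beta=-\sum_e\alpha_ee$. The scheme must be of one of two types.
\begin{itemize}
\item {\it Type A.} $\Gamma\in C^{1,1}(\mathcal Q)$ and $\alpha_e\ge\nu>0$ on $\mathcal Q$.
\item {\it Type B.} $\Gamma(q)=\sum_i\Gamma_i(q_{e_i},q_{-e_i})$ with each $\Gamma_i$ convex on $\R^2$, so that $H(p)=\sum_iH_i(p_i)$. In addition, $|\beta_i-H_i'(q_{e_i})|\le C|q_{e_i}+q_{-e_i}|$ on $\mathcal Q$.
\end{itemize}
Type A contains the Lax--Friedrichs scheme with enough viscosity. Type B contains the Godunov and Engquist--Osher schemes applied in each coordinate (see Section \ref{sec7}).

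\begin{theorem}\label{thm2}
Consider (\ref{hj})--(\ref{sensor}) as above, with a scheme of type A or B and norms satisfying (A4).

(i) Suppose $g_0$ and the elements of $W$ have Lipschitz gradients, and the weights $\phi_i$ have bounded variation. Then
$$|\epsilon^N(\rho)-\epsilon(\rho)|\le C\rho\,\big(h\log(1/h)+a_N\big),\qquad0<\rho\le\rho_0 .$$

(ii) Without the additional regularity in (i), the same inequality holds with $\sqrt{h\log(1/h)}$ in place of $h\log(1/h)$.
\end{theorem}

Here and below, $C$ and $c$ are positive constants that depend only on $d$, $H$, $\Gamma$, $T$, the norm of $Y$, the number and supports of the weights, and bounds for the weights and for the elements of $B$ and $\Sigma$ in the norms just named. For the usual discrete $L^2$ and maximum norms, $a_N=O(h)$. We write
$$\mu=h\log(1/h).$$

The derivative of $U(x,t)$ in the direction $w$ is the value of $w$ at the foot of the backward characteristic. The derivative of $U^h$ is the mean of $w$ at the end of a Markov chain. Four lemmas are needed to compare the two. They show that the mean square distance between the end points is $O(\mu)$ on average over $x$, and that the bias is essentially a gradient, which can be integrated by parts.

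We begin with the PDE. Fix $g\in B$ and $0<t\le T$. Let $L$ be the Legendre transform of $H$, so $C_0^{-1}I\le D^2L\le c_0^{-1}I$. By the Hopf--Lax formula, $|\nabla U|\le M$ and the function
$$\Psi_x(z)=g(z)+tL\Big(\frac{x-z}{t}\Big)-U(x,t)$$
has minimum zero. With $p_z=\nabla L((x-z)/t)$ and $\kappa=1/(2c_0)$, the same formula gives
\begin{equation}\label{semi}
U(x+\xi,t)\le U(x,t)+\Psi_x(z)+p_z\cdot\xi+\kappa|\xi|^2/t\qquad\mbox{for all }z,\xi .
\end{equation}
Hence $\psi(x)=\kappa|x|^2/t-U(x,t)$ is convex. The trace of the nonnegative measure $D^2\psi$ has mass $2d\kappa/t$ per period, so the variation of $\nabla U(\cdot,t)$ per period is at most $C/t$. For almost every $x$ the gradient $p=\nabla U(x,t)$ exists, and the only zero of $\Psi_x$ is $z^*=x-t\nabla H(p)$. Put $\Omega(x,\xi)=\psi(x+\xi)-\psi(x)-\nabla\psi(x)\cdot\xi\ge0$. Then
\begin{equation}\label{sub}
(p-p_z)\cdot\xi\le\Psi_x(z)+\Omega(x,\xi),\qquad|z-z^*|\le C_0t|p-p_z| .
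\end{equation}

\begin{lemma}\label{lem2}
(a) Let $D_\eta(x)=\sup\{|z-z^*|:\Psi_x(z)\le\eta\}$. Then $\int_{[0,1]^d}D_\eta^2\,dx\le C\eta$ for every $\eta>0$.

(b) For $w\in W$, at time $t$,
$$\int_{[0,1]^d}\big|U[g+w]-U[g]-w(z^*)\big|\,dx\le C\|\nabla w\|_\infty^2 .$$
\end{lemma}

{\it Proof}. (a) Restrict $\psi$ to a line parallel to $e_i$, with coordinate $s$, and let $\psi^*$ be the Legendre transform of the restriction. Define
$$\Lambda(s,v)=\psi(s)+\psi^*(v)-sv\ge0,\qquad f(s,v)=|v-\psi'(s)|\,\mathbf 1_{\{\Lambda\le\eta\}} .$$
For fixed $v$, $\Lambda$ is convex in $s$ and $|\partial_s\Lambda|=|v-\psi'(s)|$. Hence $\int_\R f\,ds\le2\eta$. The function $f$ is invariant under $(s,v)\mapsto(s+1,v+2\kappa/t)$. Both $[0,1)\times\R$ and $\R\times[0,2\kappa/t)$ are fundamental domains of this translation. Therefore
$$\int_0^1\!\int_\R f\,dv\,ds\le4\kappa\eta/t .$$
For fixed $s$, the set $\{v:\Lambda\le\eta\}$ is an interval containing $\psi'(s)$. If $\Psi_x(z)\le\eta$, it also contains $\psi'(s)+(p-p_z)_i$, by the first inequality in (\ref{sub}). Thus $(p-p_z)_i^2\le2\int_\R f\,dv$ for all such $z$. Integrate over $x$, sum over $i$, and use the second inequality in (\ref{sub}).

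(b) We have
$$U[g]+w(z^*)-U[g+w]=\sup_z\{w(z^*)-w(z)-\Psi_x(z)\}\ge0 .$$
Let $\tau=\sqrt d\,C_0t\|\nabla w\|_\infty$. By (\ref{sub}), $w(z^*)-w(z)\le\max_e(p-p_z)\cdot\tau e$, so the supremum is at most $\sum_e\Omega(x,\tau e)$. The integral of this sum over a period is $2d\kappa\tau^2/t$. $\square$\\

We turn to the scheme. Define the vector $\zeta^k$ of second differences by
$$\zeta^k_e(x)=q_k(x+he)-q_k(x)=q_e(x+hk)-q_e(x).$$
Then
\begin{equation}\label{qeq}
h\,\partial_tq_k=\Gamma(q)-\Gamma(q+\zeta^k).
\end{equation}
At a maximum of $q_k$ we have $\zeta^k\le0$ and $\partial_tq_k\le0$. So $\max_xq_k$ does not increase. As $q_k(x)=-q_{-k}(x+hk)$, the solution exists for all time, with $|q_k|\le M$ and $0\le\alpha_e\le C$.

Given a grid point $x_0$, let $Z_s$, $0\le s\le t$, be the Markov chain that starts at $x_0$ and jumps by $he$ at the rate $\alpha_e(q(Z_s,t-s))/h$. Its filtration is $\cF_s$. Inside expectations and integrals over $s$, grid functions are evaluated at $(Z_s,t-s)$, with left limits in stochastic integrals. If $f$ is $C^1$ in time and $f,\partial_tf$ grow at most linearly, Dynkin's formula says that $f(Z_s,t-s)-\int_0^s\cA f$ is a martingale, where
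$$\cA f(x)=\frac1h\sum_e\alpha_e\,[f(x+he)-f(x)]-\partial_tf(x).$$
Put
$$\ell=-\cA U^h=-\alpha\cdot q-\Gamma(q),\qquad R=\sum_e\alpha_e(q_e+q_{-e})^2 .$$

\begin{lemma}\label{lem3}
(a) $L(\beta)\le\ell+CR$ and $\sum_e\alpha_e(q_e-e\cdot\nabla L(\beta))^2\le CR$.

(b) $\E\big(\int_0^tR\,ds\big)^2\le Ch^2$.

(c) For type A, $\E\int_0^t|\cA q_k|\,ds\le C\,\E|q_k(Z_t,0)-r|^2$ for every $r\in[-M,M]$. For type B, $\cA q_k\ge0$.
\end{lemma}

{\it Proof}. (a) For type A let $a=(q_{e_1},\dots,q_{e_d})$. Then $|q-\bar a|^2\le CR$. Differentiating $\Gamma(\bar a)=H(a)$ shows that $\beta(\bar a)=\nabla H(a)$. Hence $|\beta-\nabla H(a)|^2\le CR$ and $|\nabla L(\beta)-a|^2\le CR$, which gives the second inequality. The first follows from two Taylor estimates,
$$H(a)\ge\Gamma(q)-\alpha\cdot(\bar a-q)-CR=\beta\cdot a-\ell-CR,$$
$$L(\beta)\le\beta\cdot a-H(a)+C|\beta-\nabla H(a)|^2 .$$
For type B, convexity gives $H(a)\ge\beta\cdot a-\ell$ for all $a\in\R^d$, so $L(\beta)\le\ell$. The second inequality holds term by term, because $|\partial_iL(\beta)-q_{e_i}|\le C|q_{e_i}+q_{-e_i}|$.

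(b) We use exponentials of the gradient, as in Bernstein's method. Write $\zeta=\zeta^k$. We claim that for a suitable constant $\lambda$,
\begin{equation}\label{bern}
h\,\cA e^{\lambda q_k}\ge c\sum_e\alpha_e\zeta_e^2 .
\end{equation}
For type B, (\ref{qeq}) and convexity give $h\partial_tq_k\le\alpha\cdot\zeta$, that is, $\cA q_k\ge0$. Thus $h\cA\exp(q_k)\ge\exp(q_k)\sum_e\alpha_e(\exp\zeta_e-1-\zeta_e)$. Since $q$ and $\zeta$ are bounded, (\ref{bern}) holds with $\lambda=1$.

For type A, $h\partial_tq_k=\tilde\alpha\cdot\zeta$ with $\tilde\alpha=\int_0^1\alpha(q+\tau\zeta)\,d\tau$. We have $\nu\le\alpha_e,\tilde\alpha_e\le C$ and $|\tilde\alpha-\alpha|\le C|\zeta|$. With $v=\lambda\zeta$,
$$h\,\cA\exp(\lambda q_k)=\exp(\lambda q_k)\,S,\qquad S=\sum_e\big[\alpha_e(\exp v_e-1)-\tilde\alpha_ev_e\big].$$
Each term of $S$ is bounded below and tends to $+\infty$ as $|v_e|\to\infty$, uniformly in $\alpha$ and $\tilde\alpha$. So there is a $v_0$, independent of $\lambda$, such that $S\ge1$ for $|v|\ge v_0$. For $|v|\le v_0$,
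$$S\ge\Big(\frac\nu2\exp(-v_0)-\frac C{|\lambda|}\Big)|v|^2 .$$
Fixing $|\lambda|$ large proves (\ref{bern}), for both signs of $\lambda$.

Now $\zeta^k_{-k}=-(q_k+q_{-k})$. Summing (\ref{bern}) over $k$ and using Dynkin's formula, we get $\E[\int_s^tR\,|\,\cF_s]\le Ch$ for every $s$. Therefore
$$\E\Big(\int_0^tR\Big)^2=2\,\E\int_0^tR(s)\,\E\Big[\int_s^tR\,\Big|\,\cF_s\Big]ds\le Ch^2 .$$

(c) Type B was done above. For type A, $|\cA q_k|=|(\alpha-\tilde\alpha)\cdot\zeta|/h\le C|\zeta|^2/h$. By (\ref{bern}) for $\pm\lambda$, this is at most $C\cA f$ with $f=\cosh(\lambda(q_k-r))-1$. Apply Dynkin's formula and $0\le f\le C(q_k-r)^2$. $\square$\\

The next lemma says that the chain ends at a near minimizer of the Hopf--Lax formula. Its first inequality, which serves only as a tool here, is the counterpart for schemes of the estimate in \cite{cd,cg}.

\begin{lemma}\label{lem4}
Let $h\le t\le T$ and $|x-x_0|\le\sqrt d\,h$. Then
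$$|U^h(x_0,t)-U(x,t)|\le C\mu,\qquad\E\,\Psi_x(Z_t)^2\le C\mu^2 .$$
\end{lemma}

{\it Proof}. First we bound $U^h-U$ from above. Take a grid point $x'$, a time $\tau$ at which $U(x',\cdot)$ is differentiable, and a Hopf--Lax minimizer $z$ for $(x',\tau)$. Let $p'=\nabla L((x'-z)/\tau)$. The function $s\mapsto g(z)+sL((x'-z)/s)$ touches $U(x',\cdot)$ from above at $\tau$, so $U_t=-H(p')$. By (\ref{semi}), $|p'|\le M$, and the difference quotients $\hat q$ of $U$ satisfy $-M\le\hat q_e\le\min(M,p'\cdot e+\kappa h/\tau)$. Hence $\Gamma(\hat q)\ge H(p')-C\min(1,h/\tau)$. At a maximum of the periodic grid function $U^h-U$ we have $q\le\hat q$, so $\partial_t(U^h-U)\le C\min(1,h/\tau)$ there. Integration in $\tau$ and the Lipschitz bound on $U$ give
\begin{equation}\label{upper}
U^h(x_0,t)-U(x,t)\le C\mu .
\end{equation}

Next we derive an inequality along each path. Let $n_e(s)$ be the number of jumps by $he$ up to time $s$, minus its compensator, and let $m_s=h\sum_en_e(s)e$. Then
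$$Z_t=x_0-\int_0^t\beta\,ds+m_t,\qquad g(Z_t)+\int_0^t\ell\,ds=U^h(x_0,t)+h\sum_e\int_0^tq_e\,dn_e .$$
Put
$$\hat\beta=\frac1t\int_0^t\beta\,ds,\qquad\pi=\nabla L(\hat\beta),\qquad V=\int_0^t|\beta-\hat\beta|^2ds,\qquad\mathcal R=\int_0^tR\,ds .$$
Since $t\ge h$, Taylor's formula gives
$$tL\Big(\frac{x-Z_t}t\Big)\le tL(\hat\beta)-\pi\cdot m_t+C|m_t|^2/t+Ch .$$
Uniform convexity of $L$ and Lemma \ref{lem3}(a) give $tL(\hat\beta)\le\int_0^t\ell\,ds+C\mathcal R-c_1V$ with $c_1=1/(2C_0)$. Therefore
\begin{align}
\Psi_x(Z_t)\le{}&U^h(x_0,t)-U(x,t)+\Big[h\sum_e\int_0^tq_e\,dn_e-\pi\cdot m_t\Big]\nonumber\\
&-c_1V+C\big(\mathcal R+|m_t|^2/t+h\big).\label{path}
\end{align}

The vector $\pi$ depends on the whole path, so we replace it by a predictable process. Let $s_j=2^{-j}t$ and $I_j=(s_{j+1},s_j]$. Choose $n\ge0$ with $h\le s_n<2h$, so that $n\le C\log(1/h)$. For $0\le j<n$, let $\pi_j$ be the value of $\nabla L$ at the mean of $\beta$ over the earlier interval $I_{j+1}$. By Jensen's inequality,
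\begin{equation}\label{jensen}
\sum_{j<n}|I_j|\,|\pi_j-\pi|^2\le CV .
\end{equation}
Set $\tilde\pi(s)=\pi_j$ on $I_j$ for $j<n$, and $\tilde\pi(s)=0$ on $[0,s_n]$. With $\Delta_j=m_{s_j}-m_{s_{j+1}}$, the bracket in (\ref{path}) equals
$$\mathcal N+\sum_{j<n}(\pi_j-\pi)\cdot\Delta_j-\pi\cdot m_{s_n},\qquad\mathcal N=h\sum_e\int_0^t(q_e-e\cdot\tilde\pi)\,dn_e .$$
By (\ref{jensen}), the sum over $j$ is at most $\frac{c_1}2V+C\sum_j|\Delta_j|^2/|I_j|$. The variable $\mathcal N$ is the final value of a martingale with jumps of size at most $Ch$. Split $q_e-e\cdot\tilde\pi$ at $e\cdot\nabla L(\beta)$ and $e\cdot\pi$. Then Lemma \ref{lem3}(a) and (\ref{jensen}) bound its predictable quadratic variation,
$$\langle\mathcal N\rangle=h\int_0^t\sum_e\alpha_e(q_e-e\cdot\tilde\pi)^2ds\le Ch(\mathcal R+V+h).$$
Take $\lambda=c_2/h$, with $c_2>0$ so small that $\lambda\langle\mathcal N\rangle\le\frac{c_1}2(\mathcal R+V+h)$ and the jumps are at most $1/\lambda$ in size. The terms in $V$ now cancel in (\ref{path}), and we obtain
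\begin{equation}\label{path2}
0\le\Psi_x(Z_t)\le U^h(x_0,t)-U(x,t)+\Upsilon,
\end{equation}
where
$$\Upsilon=(\mathcal N-\lambda\langle\mathcal N\rangle)_++C\Big(\mathcal R+h+|m_{s_n}|+\frac{|m_t|^2}t+\sum_{j<n}\frac{|\Delta_j|^2}{|I_j|}\Big).$$

Each of these $n+5$ terms has $L^2$ norm at most $Ch$. For the first, the exponential martingale of a jump process and the inequality $\exp v-1-v\le v^2$ for $|v|\le1$ give $\E\exp(\lambda\mathcal N-\lambda^2\langle\mathcal N\rangle)\le1$. So this term exceeds $r>0$ with probability at most $\exp(-c_2r/h)$. For $\mathcal R$ use Lemma \ref{lem3}(b). For the others, $m$ has jumps of size $h$ at a rate at most $C/h$. Its increment over an interval of length $\tau\ge h$ therefore has fourth moment at most $C(h^2\tau^2+h^3\tau)\le Ch^2\tau^2$.

Thus $\E\Upsilon^2\le C\mu^2$. Taking expectations in (\ref{path2}) gives $U^h(x_0,t)-U(x,t)\ge-C\mu$. The rest of the lemma follows from (\ref{upper}) and (\ref{path2}). $\square$\\

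Fix a shift $\xi\in[-h/2,h/2]^d$ and let $[x]$ be the grid point nearest to $x+\xi$. The multilinear interpolant of $U^h$ at $x$ is the average of $U^h([x],t)$ over all shifts. From now on the chain starts at $x_0=[x]$, and
$$\sigma^2(x)=\E|Z_t-z^*|^2 .$$
For $t\ge h$, Lemma \ref{lem4} shows that $\Psi_x(Z_t)>2^{j-1}\mu$ has probability at most $C4^{-j}$. Hence $\sigma^2\le C\sum_{j\ge0}4^{-j}D_{2^j\mu}^2$, and Lemma \ref{lem2}(a) gives
\begin{equation}\label{var}
\int_{[0,1]^d}\sigma^2\,dx\le C\mu .
\end{equation}
It remains to find the bias of $Z_t$. Let $\nabla_h$ be the vector of forward difference quotients.

\begin{lemma}\label{lem5}
Suppose $\nabla g$ is Lipschitz. There is a periodic function $\chi\ge h$ with $\int_{[0,1]^d}\chi\,dx\le Ch$ such that, for almost every $x$,
$$\big|\E Z_t-z^*+tD^2H(p)\big(\nabla_hU^h([x],t)-p\big)\big|\le C(\sigma^2+\chi).$$
\end{lemma}

{\it Proof}. Let $b_s=\E[\nabla g(Z_t)\,|\,\cF_s]$. Since $z^*$ minimizes $\Psi_x$, we have $p=\nabla g(z^*)$, and so $\E|b_s-p|^2\le C\sigma^2$. Also $|q_k(\cdot,0)-k\cdot\nabla g|\le C_1h$ on the grid. We claim that
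\begin{equation}\label{mart}
\E|q_k(Z_s,t-s)-k\cdot b_s|\le C(\sigma^2+\chi),\qquad0\le s\le t .
\end{equation}
For type A, Dynkin's formula bounds the left side by $C_1h+\E\int_0^t|\cA q_k|$. Lemma \ref{lem3}(c) with $r=k\cdot p$ gives (\ref{mart}) with $\chi=h$.

For type B, the process $\Xi^k_s=k\cdot b_s+C_1h-q_k(Z_s,t-s)$ is a supermartingale, by Lemma \ref{lem3}(c). It is nonnegative at $s=t$, hence at all times. Therefore
$$\E|\Xi^k_s|\le\Xi^k_0\le\sum_e\Xi^e_0=2dC_1h-\sum_eq_e([x],t).$$
The last sum is a sum of second differences, so its mean over a period is zero. Thus (\ref{mart}) holds with $\chi=h+\sum_e\Xi_0^e$.

For both types, $|\beta-\nabla H(q_{e_1},\dots,q_{e_d})|\le C\sum_i|q_{e_i}+q_{-e_i}|$. It follows that $|\beta-\nabla H(b_s)|\le C\sum_k|q_k-k\cdot b_s|$. Expand $\nabla H(b_s)$ about $p$, and use (\ref{mart}) and $\E b_s=b_0$. At each time $s$,
$$\E\beta=\nabla H(p)+D^2H(p)(b_0-p)+O(\sigma^2+\chi).$$
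By (\ref{mart}) at $s=0$, we may replace $b_0$ by $\nabla_hU^h([x],t)$. The lemma follows, since $\E Z_t=[x]-\int_0^t\E\beta\,ds$ and $z^*=x-t\nabla H(p)$. $\square$\\

{\it Proof of Theorem \ref{thm2}}. Fix a weight $\phi$, a direction $w\in\Sigma$, a time $t$ and a shift $\xi$. For $|\theta|<3\rho_0$ let $g=g_0+\theta w$ and
$$J(\theta)=\int\phi(x)\,U[g](x,t)\,dx,\qquad J^h(\theta)=\int\phi(x)\,U^h[g]([x],t)\,dx .$$
By Lemma \ref{lem2}(b), $J'(\theta)=\int\phi\,w(z^*)\,dx$, where $z^*=x$ if $t=0$. The same lemma shows that $y$ satisfies (\ref{quad}) and has a bounded derivative on $B$, so $y$ is Lipschitz.

The grid values of $U^h$ are Lipschitz in $\theta$, because $\Gamma$ is Lipschitz on $\mathcal Q$. Wherever the derivative of $U^h(x_0,t)$ exists, it equals $\E\,w(Z_t)$. For type A this holds because $\cA\,\partial_\theta U^h=0$. For type B, convexity of $\Gamma$ gives $\cA(U^h[g+\tau w]-U^h[g])\ge0$, so that
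\begin{equation}\label{concave}
U^h[g+\tau w](x_0,t)\le U^h[g](x_0,t)+\tau\,\E\,w(Z_t)
\end{equation}
for both signs of $\tau$. Hence, for almost every $\theta$,
\begin{equation}\label{der}
(J^h-J)'(\theta)=\int\phi\;\E[w(Z_t)-w(z^*)]\,dx .
\end{equation}
If $t\le h$, then $\E|Z_t-z^*|\le Ch$ and (\ref{der}) is $O(h)$. Let $t\ge h$. By (\ref{var}) and the Cauchy--Schwarz inequality, (\ref{der}) is $O(\sqrt\mu)$.

Under the assumptions of (i), expand $w$ about $z^*$. Lemma \ref{lem5} and (\ref{var}) give
$$(J^h-J)'(\theta)=-\int A(x)\cdot\big(\nabla_hU^h([x],t)-\nabla U(x,t)\big)\,dx+O(\mu),$$
where
$$A(x)=t\,\phi(x)\,D^2H(p)\,\nabla w\big(x-t\nabla H(p)\big),\qquad p=\nabla U(x,t).$$
This field is $t\phi$ times a bounded Lipschitz function of $(x,p)$, and $p$ has variation at most $C/t$ per period. So $|A|\le Ct$ and the total variation of $A$ is at most $C$.

Let $f(x)=U^h([x],t)-U(x,t)$. Since $[x+he]=[x]+he$ almost everywhere, the last integral equals
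$$\int A\cdot\nabla_hf\,dx+\int A\cdot(\nabla_hU-\nabla U)\,dx .$$
In the first term, move the differences onto $A$. The term is then at most $C\|f\|_\infty\le C\mu$ in size, by Lemma \ref{lem4}. The second is at most $Ct\cdot Ch/t$ in size, by the bound on the variation of $\nabla U$. So (\ref{der}) is $O(\mu)$.

All these bounds are uniform in $\theta$, $t$, $w$ and $\xi$. Integrating in $\theta$ and averaging over $\xi$ gives (\ref{lip}), with $r_N=\mu+a_N$ in case (i) and $r_N=\sqrt\mu+a_N$ in case (ii). Lemma \ref{lem1} completes the proof. $\square$\\

\noindent{\bf Remark}. For type B, the point values of $\Phi^NU^h$ are concave in the initial value, by (\ref{concave}). So Theorem \ref{thm1}(ii) and Lemma \ref{lem4} also cover finitely many point readings $U(x_i,t_i)$ with $t_i>0$. The rate is $\sqrt\mu+a_N$, for almost every nominal state in $g_0+W$ near $g_0$ and small $\rho_0$.

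\section{The empirical Gramian}\label{sec6}
Suppose the norms $\|\cdot\|_Y$ and $\|\cdot\|_N$ come from inner products. Let $w_1,\dots,w_s\in\Sigma$ be a basis of $W$. As in \cite{kang,krener}, put $\Delta y_i=y^N(u_0+\rho w_i)-y^N(u_0-\rho w_i)$ and
$$G_{ij}=\frac1{4\rho^2}\langle\Delta y_i,\Delta y_j\rangle_Y,\qquad S_{ij}=\langle P^Nw_i,P^Nw_j\rangle_N .$$
Let $\sigma_{\min}$ be the least solution of $\det(G-\sigma S)=0$. In \cite{kxg}, $1/\sqrt{\sigma_{\min}}$ is used as an approximation of the index. We can now bound its error with no relation between $\rho$ and $N$.

\begin{theorem}\label{thm3}
Assume the hypotheses of Theorem \ref{thm2}, or those of Theorem \ref{thm1}(ii) together with (\ref{quad}). Let $r_N$ be the corresponding rate. Then, for large $N$,
$$\big|\sqrt{\sigma_{\min}}-\epsilon(\rho)/\rho\big|\le C(\rho+r_N),\qquad0<\rho\le\rho_0 .$$
\end{theorem}

{\it Proof}. In each case (\ref{quad}) and (\ref{lip}) hold. They give $\Delta y_i/(2\rho)=y'w_i+O(\rho+r_N)$. By the Rayleigh principle,
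$$\sqrt{\sigma_{\min}}=\min_{w=\sum c_iw_i\in\Sigma}\gamma_N(w)\Big\|\sum_ic_i\frac{\Delta y_i}{2\rho}\Big\|_Y=\min_{w\in\Sigma}\|y'w\|_Y+O(\rho+r_N).$$
By (\ref{quad}), $\epsilon(\rho)/\rho$ differs from the last minimum by $O(\rho)$. $\square$

\section{Examples}\label{sec7}
The first example translates Theorem \ref{thm2} to conservation laws.
\vspace{0.1in}

\noindent{\bf Example 1}. For $d=1$, the function $u=U_x$ is the periodic entropy solution of
$$u_t+H(u)_x=0 .$$
The slopes $u_j$ of $U^h$ start from the cell averages of $u(\cdot,0)$ and satisfy
$$h\,du_j/dt=\mathcal G(u_{j-1},u_j)-\mathcal G(u_j,u_{j+1}),$$
where $\mathcal G(a,b)$ is the value of $\Gamma$ at $q_{e_1}=b$, $q_{-e_1}=-a$. The derivative of $\Phi^NU^h$ is the piecewise constant function with values $u_j$. Let $p_0$ minimize $H$. The Godunov and Engquist--Osher fluxes,
$$\max\{H(a\vee p_0),H(b\wedge p_0)\}\qquad\mbox{and}\qquad H(a\vee p_0)+H(b\wedge p_0)-H(p_0),$$
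are convex and monotone. For the first, $\beta$ lies between $H'(a)$ and $H'(b)$. The second is $C^{1,1}$. So both are of type B. The Lax--Friedrichs flux $\frac12(H(a)+H(b))-\nu'(b-a)$ is of type A for large $\nu'$. For Burgers' equation, so is $\frac12ab-\nu'(b-a)$. This is the central scheme of \cite[Example 2]{kxg}, taken periodic and with viscosity $\nu'h$.

Suppose the nominal state is Lipschitz, $W$ consists of finitely many Fourier modes, and states are measured in $L^2$ over a period. Then $a_N=O(h^2)$. Let the sensors be $\int\varphi_iu\,dx$, where $\varphi_i$ is Lipschitz with compact support and $\varphi_i'$ has bounded variation. Hat functions are an example. These sensors have the form (\ref{sensor}) with $\phi_i=-\varphi_i'$. For each of the schemes above and any fixed $T$,
$$|\epsilon^N(\rho)-\epsilon(\rho)|\le C\rho\,h\log(1/h),\qquad0<\rho\le\rho_0 .$$
The constant is the same for all positions of the sensors in a period, including positions on a shock. A placement that maximizes $\epsilon^N/\rho$ therefore maximizes $\epsilon/\rho$ up to $O(h\log(1/h))$, at every level. $\Box$
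\vspace{0.1in}

The second example shows that the logarithm in Theorem \ref{thm2}(i) cannot be removed.
\vspace{0.1in}

\noindent{\bf Example 2}. Take $d=1$, $H(p)=p^2/2$, the Godunov scheme, and
$$g_0(x)=\int_0^x\big(1+\mbox{dist}(s,\Z)\big)\,ds,\qquad W=\mbox{span}\{g_0\},\qquad y=\int_0^1U(x,1)\,dx .$$
Use the maximum norms over $[0,1]$ and over its grid points. Then $\|g_0\|_X=5/4$ and $a_N=0$. The slopes $u_j=(U^h(jh)-U^h(jh-h))/h$ stay at least $1$, so the scheme is $\partial_tU^h(jh)=-u_j^2/2$. With $u=U_x$, define
$$\cE(t)=\frac12\int_0^1u^2dx,\qquad\cE^N(t)=\frac h2\sum_{j=1}^Nu_j^2 .$$
These are the rates at which $\int_0^1U\,dx$ and $\int_0^1\Phi^NU^h\,dx$ decrease. For both the PDE and the scheme, the initial value $\gamma g_0$ with $\gamma>0$ gives the solution $\gamma U(x,\gamma t)$. So the derivatives of the two outputs at $\gamma=1$ are
$$l=\int_0^1g_0\,dx-\int_0^1\cE\,dt-\cE(1),\qquad l^N=\int_0^1g_0\,dx-\int_0^1\cE^Ndt-\cE^N(1)+O(h^2).$$
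The solution $u$ is Lipschitz for $t<1$, so the continuous function $\cE$ is constant on $[0,1]$. In particular $l=\int_0^1(g_0-(g_0')^2)\,dx<0$. Jensen's inequality gives $\cE^N(0)\le\cE(0)$, and summation over a period gives
$$\frac{d\cE^N}{dt}=-\frac16\sum_j(u_j-u_{j-1})^2(u_j+2u_{j-1})\le-\frac12\sum_j(u_j-u_{j-1})^2 .$$
Hence
\begin{equation}\label{low}
l^N-l\ge\frac12\int_0^1\sum_j(u_j-u_{j-1})^2dt-Ch^2 .
\end{equation}

At time $t<1$, $u$ falls linearly from $3/2$ to $1$ on an interval of length $(1-t)/2$. Its means over the two halves of this interval differ by $1/4$. By Lemma \ref{lem4}, the corresponding discrete means are within $C\mu/(1-t)$ of them. Let $1/2\le t\le1-C_2\mu$ with $C_2$ large. Then two of the $u_j$, at most $C(1-t)/h$ cells apart, differ by at least $1/8$. The Cauchy--Schwarz inequality gives
$$\sum_j(u_j-u_{j-1})^2\ge\frac{ch}{1-t}.$$
By (\ref{low}), $l^N-l\ge ch\log(1/h)$ for large $N$. Also $l^N\to l<0$, by (\ref{lip}). Therefore, for all large $N$,
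$$\lim_{\rho\to0}\frac{|\epsilon^N(\rho)-\epsilon(\rho)|}\rho=\frac45\,|l^N-l|\ge c\,h\log(1/h).\qquad\Box$$

\section{Conclusions}
Convergence of a scheme guarantees consistency of the unobservability index at each level, but not uniformly in the level. For finitely many readings, a one-sided curvature bound restores uniformity at almost every nominal state, with a sharp square root rate. For the convex equations, monotone schemes and regular data and sensors of Theorem \ref{thm2}(i), the uniform rate is $h\log(1/h)$ along every trajectory, and it is sharp in that class. The empirical Gramian inherits these bounds. The result for shocks does not cover systems such as the shallow water equations, nonlinear sensors, or point values of a discontinuous solution.

\end{document}
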